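# Testing for Explosiveness in High-Frequency Asset Prices under Arbitrary Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boswijk, Yu and Zu (2024) show that a recursive Dickey–Fuller test on truncated and devolatized returns has a pivotal null limit. They assume no leverage, compound Poisson jumps and $nh\to0$, where $n$ is the time span and $h$ the sampling interval. We show that under leverage their test can reject a true null with probability tending to one. We then construct a pseudo-sample that gives the same pivotal limit under arbitrary leverage. Volatility needs only $p>2$ moments and a nondegeneracy condition, and jumps may have stochastic intensity and infinite activity. The sampling condition is $nh^{\theta}\to0$ with $\theta=\rho(p-2)/(p+\rho-1)$, where $\rho\in(0,2]$ measures the scarcity of small jumps. No test can improve this exponent over our class of models. Under the same condition, the test and the associated estimator of the origination date are consistent. Without leverage, we also weaken the condition for the original statistic to $nh^{8/5}\to0$.

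**Keywords:** Explosiveness; Leverage effect; Stochastic volatility; Jumps; Self-normalization.

## 1 Introduction

The standard tool for detecting asset price bubbles is the supremum of recursive Dickey–Fuller statistics, due to Phillips, Wu and Yu (2011, PWY hereafter). Its critical values are unreliable when volatility moves persistently. Boswijk, Yu and Zu (2024, BYZ hereafter) address this with high-frequency data. They delete large intraday returns, divide each day's remaining return by that day's truncated realized volatility (Mancini, 2009), and cumulate. Their main result, in their Theorems 1 and 2, is that this pseudo-sample converges to Brownian motion, so that the resulting TVPWY statistic has the PWY null limit.

Two assumptions limit this result. First, volatility must be independent of the Brownian motion driving the price. This excludes the leverage effect, and BYZ leave its removal as an open problem. Second, they require $nh\to0$, whereas $nh$ exceeds four in their cryptocurrency application.

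In this paper we relax both. Leverage requires a change of statistic, because it can make TVPWY diverge under the null. Our procedure truncates intraday returns smoothly, aggregates them, and divides by the square root of an exponentially weighted average of *past* squared aggregates. We prove that the PWY limit then holds whatever the dependence of volatility on prices and jumps, provided that
$$nh^{\theta}\to0,\qquad \theta=\frac{\rho(p-2)}{p+\rho-1}.\tag{1}$$
Here $p$ is the number of bounded volatility moments, and $\rho=2$ for compound Poisson jumps with a bounded size density. For such jumps, (1) is weaker than $nh\to0$ when $p>5$. In the stationary Heston and fractional Ornstein–Uhlenbeck volatility models, with any leverage, $nh^{2-\epsilon}\to0$ suffices. Conversely, if $nh^\theta\to\infty$, some explosive models in our class cannot be distinguished from null models.

Our work is related to three strands of literature. The first treats long-run movements in variance as deterministic; see Harvey et al. (2016), Beare (2018) and Kurozumi et al. (2023). Within it, Astill et al. (2023) standardize by a one-sided variance estimate. The second allows stochastic volatility. The bootstrap theory of Boswijk et al. (2021) excludes leverage in the limit. Sarkar and Wells (2026) obtain Dickey–Fuller limits when recursive averages of the variance are asymptotically constant, which we do not assume. The third concerns standardized returns. Andersen et al. (2007) explain that leverage destroys the normality of returns divided by realized volatility.

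Our variance recursion is that of RiskMetrics (J.P. Morgan/Reuters, 1996), but we do not need it to estimate anything consistently. Instead, a telescoping identity forces the quadratic variation of the pseudo-sample to be linear. Related telescoping arguments appear in stochastic regression (Lai and Wei, 1982) and in online calibration (Gibbs and Candès, 2021).

Section 2 constructs the pseudo-sample, Section 3 studies the tests, and Section 4 considers date-stamping. Section 5 shows that the exponent in (1) is optimal, and Section 6 concludes. Lemmas and proofs are in the Appendices. We write $\Rightarrow$ for weak convergence and $B$ for a standard Brownian motion on $[0,1]$.

## 2 The Model and Pseudo-sample Construction

On a filtered probability space, let the log price satisfy
$$z_t=y_t+J_t,\qquad dy_t=\kappa_ty_t\,dt+\sigma_t\,dW_t,\qquad \kappa_t=\kappa\mathbf 1\{t>i_1\},\tag{2}$$
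where $y_0$ is fixed, $\kappa\ge0$, and $i_1=\lfloor\tau_1n\rfloor$ with $\tau_1\in(0,1)$. Here $W$ is an $(\mathcal F_t)$-Brownian motion and $\sigma$ is progressively measurable. The adapted process $J$ is the sum of its jumps, and its jump measure has compensator $\nu_t(dx)\,dt$. The model may depend on $n$.

We call the unit interval a day. Prices are observed on $[0,n]$ at $t_k=kh$, where $h=1/M$. Write $\Delta_kz=z_{t_k}-z_{t_{k-1}}$ and $E_{k-1}=E(\cdot\mid\mathcal F_{t_{k-1}})$. The indices of day $i$ form the set $\mathcal D_i=\{(i-1)M+1,\dots,iM\}$. Pseudo-samples start at $x_0=0$, and $\Delta x_i=x_i-x_{i-1}$.

### 2.1 Devolatization under Leverage

For a truncation level $\phi$, the BYZ pseudo-sample has increments
$$\Delta x_i^{TV}=\frac{1}{\hat\omega_i}\sum_{k\in\mathcal D_i}\Delta_kz\,\mathbf 1\{|\Delta_kz|<\phi\},\qquad \hat\omega_i^2=\sum_{k\in\mathcal D_i}(\Delta_kz)^2\mathbf 1\{|\Delta_kz|<\phi\},$$
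with $0/0=0$. They approximate $(y_i-y_{i-1})/\omega_i$, where $\omega_i^2=\int_{i-1}^i\sigma_t^2dt$.

Under leverage this ratio need not be centered. Take $J=0$, $\kappa=0$ and an integer $i_0\ge0$. Let $\sigma_t=1$, except in the second half of each day $i>i_0$, where
$$\sigma_t^2=1+12\sin^2(2\pi t)\,\mathbf 1\{W_{i-1/2}<W_{i-1}\}.\tag{3}$$
This volatility is continuous, bounded and at least one. For $i>i_0$, we have $\omega_i=2$ after a morning fall and $\omega_i=1$ otherwise. The ratios are therefore i.i.d. with mean
$$\mu=EW_{1/2}^+-\tfrac12EW_{1/2}^-=1/(4\sqrt\pi).$$
This bias does not shrink with $h$, which leads us to use predictable weights.

### 2.2 Truncation and Predictable Devolatization

Fix an even $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Define
$$\psi(x)=x\chi(x/\phi)+\phi^2\operatorname{sgn}(x)\{1-\chi(x/\phi)\}.$$
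Small returns are kept, and large ones are replaced by $\pm\phi^2$. Keeping the sign prevents a very strong explosive drift from being deleted altogether.

Given weights $a_k$, define the daily aggregate
$$R_i=\operatorname{clip}\Big(\sum_{k\in\mathcal D_i}a_k\psi(\Delta_kz)\Big),$$
where $\operatorname{clip}$ is the projection onto $[-n^\zeta,n^\zeta]$. One may take $a_k=1$, or the inverse of a lagged high-frequency volatility estimate kept within fixed bounds. We write $a_t=a_k$ for $t\in(t_{k-1},t_k]$, and likewise for other weights. With $\gamma=\lambda/n$, our pseudo-sample is
$$\Delta x_i=\frac{R_i}{\sqrt{v_{i-1}}},\qquad v_i=\frac{v_{i-1}+\gamma R_i^2}{1+\gamma},\qquad v_0=1.\tag{4}$$

In the following assumptions, $K\ge1$, $p>2$, $\rho\in(0,2]$ and $\zeta$ do not depend on $n$.

**B1** $E|\sigma_t|^p\le K$ for all $t\le n$, and $\big(n^{-1}\int_{rn}^{sn}\sigma_t^2dt\big)^{-1}=O_p(1)$ for all fixed $0\le r<s\le1$.

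**B2** Let $\Lambda_t(u)=\nu_t(\{|x|>u\})$. For all $t$ and all $u\in(0,1]$,
$$\int_{|x|\le u}|x|\,\nu_t(dx)\le Ku^\rho,\qquad \Lambda_t(u)\le K\max(1,u^{\rho-1}).$$
If $\rho>1$, then also $E|\Lambda_t(u)-E_{k-1}\Lambda_t(u)|\le Kh^{(\rho-1)/2}$ for $t\in(t_{k-1},t_k]$.

**B3** As $n\to\infty$, $\delta_n:=\sqrt n\,(\phi^\rho+h^{p/2-1}\phi^{1-p})\to0$.

**B4** Each $a_k$ is $\mathcal F_{t_{k-1}}$-measurable with values in $[1/K,K]$, and $\max(1/4,1/p)<\zeta<1/2$. Moreover $\lambda\to\infty$, $\lambda=o(\log n)$ and $e^\lambda\delta_n^2\to0$.

The choice
$$\phi=h^{(p-2)/\{2(p+\rho-1)\}}\tag{5}$$
gives $\delta_n^2=4nh^\theta$, so that B3 becomes (1). A suitable $\lambda$ exists whenever B3 holds. If $\delta_n$ decays polynomially, one can take $\lambda=\sqrt{\log n}$.

**Theorem 1.** *Under B1–B4, when $\kappa=0$, $n^{-1/2}x_{\lfloor n\tau\rfloor}\Rightarrow B_\tau$ on $[0,1]$.*

**Remark 1.** B1 imposes no independence, continuity, stationarity or pointwise lower bound. Its second part says only that volatility does not die out over a positive fraction of the sample.

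**Remark 2.** B2 holds with $\rho=1$ for jumps of bounded intensity and arbitrary sizes. It holds with $\rho=2$ if, in addition, the sizes are i.i.d. with a density bounded near zero and the intensity is $1/2$-Hölder in $L^1$. It holds with $\rho=1-\alpha$ if $\nu_t$ has a density bounded by a multiple of $|x|^{-1-\alpha}$, $0<\alpha<1$. Jumps need not be symmetric or integrable.

**Remark 3.** If $J=0$, one can use $\psi(x)=x$. Lemma 2 below then holds with $e_i=r_i=0$, and the proofs of Theorems 1 and 2 apply with $\delta_n=0$. No condition on $h$ is then needed.

## 3 Testing Explosiveness

We test $\mathcal H_0:\kappa=0$ against $\mathcal H_1:\kappa>0$. For a series $x$, put $l=\lfloor n\tau\rfloor$, $\bar x_l=(l-1)^{-1}\sum_{i=1}^{l-1}x_i$ and $Q_l=\sum_{i\le l}(\Delta x_i)^2$. Following BYZ, we use the Dickey–Fuller statistic with unit error variance,
$$\mathrm{DF}_\tau(x)=\frac{\sum_{i=2}^l\Delta x_i(x_{i-1}-\bar x_l)}{\{\sum_{i=1}^{l-1}(x_i-\bar x_l)^2\}^{1/2}}=\frac{\frac12(x_l^2-Q_l)-(x_l-x_1)\bar x_l}{\{\sum_{i=1}^{l-1}(x_i-\bar x_l)^2\}^{1/2}}.\tag{6}$$
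Fix $\tau_0\in(0,1)$. The supremum of (6) over $\tau\in[\tau_0,1]$ is TVPWY for the series $x^{TV}$. For the exponentially weighted series (4) we call it EWPWY. The PWY limit is
$$\mathcal L=\sup_{\tau\in[\tau_0,1]}\frac{\int_0^\tau\widetilde B_r\,dB_r}{(\int_0^\tau\widetilde B_r^2dr)^{1/2}},\qquad \widetilde B_r=B_r-\frac1\tau\int_0^\tau B_u\,du.$$

**Theorem 2.** *Under B1–B4 and $\mathcal H_0$, $\mathrm{EWPWY}\Rightarrow\mathcal L$.*

The PWY critical values therefore remain valid under arbitrary leverage. The next result shows that this protection costs no local power when the weights already standardize the returns.

**Theorem 3.** *Let B1–B4 hold and $n\kappa=O(1)$. If $\max_{l\le n}|\int_0^l(a_t^2\sigma_t^2-1)dt|=o_p(n/\lambda)$, then*
$$\max_{l\le n}\Big|x_l-\int_0^la_t\,dy_t\Big|=o_p(\sqrt n).$$

Thus (4) is then equivalent to the infeasible devolatized series built from the jump-free price.

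We now return to the original statistic. Part (a) below makes explicit three conditions used in the proofs of BYZ: independent jumps, a lower bound on volatility (their Lemma 3), and a linear bound on small-jump probabilities (their Lemma 2).

**Theorem 4.** *Let $\kappa=0$ and $\phi=h^{1/2-\varepsilon}$ with $0<\varepsilon\le1/4$.*

*(a) Suppose that $\sigma$, $W$ and $J$ are independent, $\sigma_t\ge1/K$ and $E\sigma_t^p\le K$. Let $J$ be compound Poisson with intensity at most $K$ and sizes $\xi$ satisfying $P(|\xi|\le u)\le Ku$. If*
$$nh^{\min\{2-4\varepsilon,\ 1+2(p-1)\varepsilon\}}\to0,\tag{7}$$
*then $n^{-1/2}x^{TV}_{\lfloor n\tau\rfloor}\Rightarrow B_\tau$ and $\mathrm{TVPWY}\Rightarrow\mathcal L$.*

*(b) In example (3), let $nh\to0$. If $i_0=0$, then $x_n^{TV}/n\overset p\to\mu>0$. If $i_0=\lfloor n/2\rfloor$, then $\mathrm{TVPWY}\overset p\to\infty$.*

**Remark 4.** Condition (7) follows from $nh\to0$ for every $\varepsilon$ allowed by BYZ. With their fourth moments and $\varepsilon=1/10$, it reads $nh^{8/5}\to0$. Part (b) shows that their independence assumption cannot be dropped for their statistic.

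## 4 Real-time Monitoring

The series (4) can be computed in real time. As in PWY and BYZ, we estimate the origination date by
$$\hat\tau_e=\inf\{\tau\in[\tau_0,1]:\mathrm{DF}_\tau(x)>\mathrm{cv}_n\},\qquad \inf\emptyset=\infty.$$

**B5** $\tau_1\ge\tau_0$, $\kappa\le K$, $n\kappa\to\infty$ and $\sqrt n/|y_{i_1}|=O_p(1)$.

This covers $\kappa=c/n^\alpha$ for $0\le\alpha<1$. Given B1, the last condition holds without leverage by conditional normality. It also holds for ergodic volatility with leverage, by the martingale central limit theorem.

**Theorem 5.** *Let B1–B4 hold and $\mathrm{cv}_n\to\infty$. Under $\mathcal H_0$, $P(\hat\tau_e\le1)\to0$. Under B5, $\mathrm{EWPWY}\overset p\to\infty$. Under B5, if also $\mathrm{cv}_n=o(n\kappa)$ and $\log\mathrm{cv}_n=o(\log n)$, then $\hat\tau_e\overset p\to\tau_1$.*

**Remark 5.** Theorem 4 of BYZ needs bounded volatility and $nh\log^2n\to0$, and they conjecture that moment conditions could replace boundedness. Theorem 5 achieves this for the modified detector. Their result also gives a rate for the detection delay, which we do not pursue.

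## 5 The Required Sampling Frequency

Under (1), one test has the correct asymptotic level along every null sequence satisfying B1–B2, and power tending to one along every such sequence of alternatives satisfying B5. The exponent cannot be increased.

**Theorem 6.** *Fix $p>2$, $\rho\in(0,2]$ and $\tau_1\in[\tau_0,1)$, and suppose that $nh^\theta\to\infty$. There are sequences of null and alternative models with the following properties. Both satisfy B1, B2 and $\sigma_t\ge1/K$, with $K$ depending only on $p$. The alternatives satisfy B5. The total variation distance between the two laws of $(z_{t_k})_{k\le nM}$ tends to zero. Hence the power of any test exceeds its null rejection probability by at most $o(1)$.*

**Remark 6.** Under leverage, a continuous martingale can reproduce compensated Poisson increments at the sampling dates. An explosive drift then looks like the compensator of small jumps. As in Jacod and Reiss (2014), the least favorable jump law varies with $n$. Its intensity also depends on past prices, so the theorem makes no claim about the subclass with time-homogeneous jumps.

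## 6 Conclusion

Predictable devolatization extends the pivotal limit theory of BYZ to arbitrary leverage, with an optimal exponent in the sampling condition. Our results are asymptotic, and we have not studied finite-sample performance. The boundary case $nh^\theta\asymp1$, adaptation to unknown $(p,\rho)$, jumps of infinite variation and microstructure noise remain to be treated.

## Appendix A: Lemmas

Throughout, $n$ is large, and $c,C$ are positive constants that may change between occurrences. Put
$$Y_t=\int_0^t\sigma_s\,dW_s,\qquad z^0=Y+J,\qquad d_k=\int_{t_{k-1}}^{t_k}\kappa_ty_t\,dt,$$
so that $\Delta_kz=d_k+\Delta_kz^0$. Define
$$b=\delta_n/\sqrt n,\qquad \beta=hb/\phi=h\phi^{\rho-1}+(\sqrt h/\phi)^p,\qquad \bar\Lambda=K\max(1,\phi^{\rho-1}).$$
By B3 and $\rho\le2$,
$$\sqrt h\le\phi\le n^{-1/4},\qquad h\bar\Lambda\le\phi^2\bar\Lambda\le\phi^2\bar\Lambda^2\le K^2b\to0.\tag{A.1}$$
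The function $\psi$ is odd, with $|\psi(x)|\le\min(|x|,2\phi)$, $|\psi'|\le C$ and $|\psi''(x)|\le C\phi^{-1}\mathbf 1\{\phi\le|x|\le2\phi\}$. Also, $\psi(x)\ge\phi^2$ for $x\ge\phi^2$.

Call a jump *large* if its absolute size exceeds $4\phi$. Let $N_k$ count the large jumps in $(t_{k-1},t_k]$. Let $G_k$ be the event that, on this interval, $\sup_t|Y_t-Y_{t_{k-1}}|$ plus the total absolute size of the other jumps exceeds $\phi/8$. The interval is *clean* if $N_k=0$ and $G_k$ does not occur. On a clean interval, $|\Delta_kz^0|\le\phi/8$.

**Lemma 1.** *Under B1–B3, uniformly in $k$,*
$$P(G_k)\le C\beta,\qquad E|E_{k-1}\psi(\Delta_kz^0)|\le Chb,\qquad E\{\psi(\Delta_kz^0)-\Delta_kY\}^2\le Chb.$$

*Proof.* The Burkholder–Davis–Gundy inequality gives $E\sup_t|Y_t-Y_{t_{k-1}}|^p\le Ch^{p/2}$. The jumps that are not large have expected total absolute size at most $Ch\phi^\rho$. Markov's inequality proves the first claim.

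Since large jumps have intensity at most $\bar\Lambda$, we have $P(N_k\ge1)\le h\bar\Lambda$ and $P(N_k\ge2)\le(h\bar\Lambda)^2\le C\beta$. Let $X_t=z^0_t-z^0_{t_{k-1}}$. Outside $G_k$, $|X_t|\le\phi/8$ before the first large jump, and $|X_t|>3\phi$ between the first and the second. Therefore
$$P(\phi\le|X_t|\le2\phi)\le C\beta,\qquad P(|X_t|>2\phi)\le C\beta+h\bar\Lambda.$$

Write $\Lambda_s=\Lambda_s(4\phi)$. By Itô's formula, $\psi(X_t)$ is a martingale plus the time integral of
$$\tfrac12\psi''(X_s)\sigma_s^2+\int_{|x|\le4\phi}\{\psi(X_s+x)-\psi(X_s)\}\nu_s(dx)+\int_{|x|>4\phi}\psi(X_s+x)\nu_s(dx)-\Lambda_s\psi(X_s).$$
We bound the four terms in turn.

By Hölder's inequality, the first has $L^1$ norm at most $C\phi^{-1}\beta^{1-2/p}$. This is at most $Cb$, because $\beta^{-2/p}\le\phi^2/h$. The second is bounded by $C\phi^\rho\le Cb$.

In the third term, $|\psi(X_s+x)|=\phi^2$ when $|X_s|\le2\phi$. By (A.1), its $L^1$ norm is at most
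$$\phi^2\bar\Lambda+2\phi\bar\Lambda(C\beta+h\bar\Lambda)\le Cb.$$

For the fourth, put $m(s)=E|E_{k-1}\psi(X_s)|$. Then
$$E|E_{k-1}\{\Lambda_s\psi(X_s)\}|\le\bar\Lambda m(s)+2\phi E|\Lambda_s-E_{k-1}\Lambda_s|\le\bar\Lambda m(s)+C\phi^\rho.$$
The last step uses $\Lambda_s\le K\phi^{\rho-1}$ if $\rho\le1$, and the last part of B2 with $\sqrt h\le\phi$ if $\rho>1$.

Integrating gives $\sup m\le Chb+h\bar\Lambda\sup m$. As $h\bar\Lambda\to0$, the second claim follows.

Finally,
$$|\psi(\Delta_kz^0)-\Delta_kY|\le C\min(|\Delta_kJ|,\phi)+|\Delta_kY|\mathbf 1\{|\Delta_kY|>\phi\}.$$
By subadditivity of $\min(\cdot,\phi)$, the first term has second moment at most $C\phi h(\phi^\rho+\phi\bar\Lambda)$. The second has second moment at most $Ch^{p/2}\phi^{2-p}$. Both bounds are at most $Chb$. ∎

**Lemma 2.** *Let B1–B4 hold, and let $w_k$ be $\mathcal F_{t_{k-1}}$-measurable with $|w_k|\le K$. Then*
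$$\sum_{k\in\mathcal D_i}w_k\psi(\Delta_kz^0)=\eta_i+r_i,\qquad \eta_i=U_i+e_i,\qquad U_i=\int_{i-1}^iw_t\,dY_t,$$
*where $U_i$ and $e_i$ are martingale differences, $E|U_i|^p\le C$, $Ee_i^2\le Cb$ and $E|r_i|\le Cb$. Moreover,*
$$E\max_{i\le n}\eta_i^2=o(n^{2\zeta}),\qquad \max_{l\le n}\Big|\sum_{i\le l}U_i^2-\int_0^lw_t^2\sigma_t^2dt\Big|=o_p(n^{2\zeta}).$$

*Proof.* Take $r_i=\sum_{k\in\mathcal D_i}w_kE_{k-1}\psi(\Delta_kz^0)$. Then $e_i$ is the sum of the variables $w_k\{\psi(\Delta_kz^0)-\Delta_kY\}$, each centered at its conditional mean. Orthogonality and Lemma 1 give the bounds on $e_i$ and $r_i$. The Burkholder–Davis–Gundy inequality gives the bound on $U_i$. Hence $E\max\eta_i^2\le C(n^{2/p}+nb)=o(n^{2\zeta})$.

The martingale differences $U_i^2-\int_{i-1}^iw_t^2\sigma_t^2dt$ are bounded in $L^q$ for $q=\min(p/2,2)>1$. By Burkholder's inequality, their maximal partial sum is $O_p(n^{1/q})$, and $1/q<2\zeta$. ∎

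**Lemma 3.** *Under B4, the recursion (4) satisfies, on every path and for all $l\le n$,*
$$e^{-\lambda}\le v_l\le1+\gamma\sum_{i\le l}R_i^2,\qquad \sum_{i=1}^lv_i\le\gamma^{-1}+\sum_{i\le l}R_i^2.$$
*Furthermore, uniformly in $l$ and in the path,*
$$Q_l=(1+o(1))\,\gamma^{-1}\{l\log(1+\gamma)+\log v_l\}.\tag{A.2}$$

*Proof.* Solving the recursion gives
$$v_l=(1+\gamma)^{-l}+\gamma\sum_{i\le l}(1+\gamma)^{i-l-1}R_i^2,\tag{A.3}$$
which yields the bounds on $v_l$. Summing $\gamma v_i=v_{i-1}-v_i+\gamma R_i^2$ bounds $\sum v_i$.

Since $(1+\gamma)v_i/v_{i-1}=1+\gamma(\Delta x_i)^2$, taking logarithms and summing gives
$$\sum_{i\le l}\log\{1+\gamma(\Delta x_i)^2\}=l\log(1+\gamma)+\log v_l.$$
Now (A.2) follows from $\gamma(\Delta x_i)^2\le\lambda e^\lambda n^{2\zeta-1}\to0$. ∎

**Lemma 4.** *Let $u_i$ be a martingale difference array with $E\max_{i\le n}u_i^2=o(n)$, and let a series $x$ satisfy $\sum_{i\le n}|\Delta x_i-u_i|=o_p(\sqrt n)$. Suppose that either $n^{-1}\sum_{i\le n\tau}u_i^2$ or $n^{-1}Q_{\lfloor n\tau\rfloor}$ converges in probability to $\tau$ for every $\tau\in[0,1]$. Then $n^{-1/2}x_{\lfloor n\tau\rfloor}\Rightarrow B_\tau$ and $\sup_{\tau\in[\tau_0,1]}\mathrm{DF}_\tau(x)\Rightarrow\mathcal L$.*

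*Proof.* The square roots of the two normalized sums differ by $o_p(1)$. Hence both sums converge, and uniformly so by monotonicity.

We use Theorem 3.2 of McLeish (1974). It states that the partial-sum process of a martingale difference array converges weakly to $B$ if the largest term tends to zero in $L^2$ and the sum of squares up to each $\tau$ tends to $\tau$ in probability. Applied to $u_i/\sqrt n$, it proves the first claim.

Divide the numerator and denominator of the last expression in (6) by $n$. The continuous mapping theorem applies because the limiting denominator is almost surely bounded away from zero on $[\tau_0,1]$. The limit is $\mathcal L$, since $\int_0^\tau B\,dB=(B_\tau^2-\tau)/2$. ∎

## Appendix B: Proofs of Theorems

Write $g_i=v_{i-1}^{-1/2}$. It is $\mathcal F_{i-1}$-measurable, and $g_i\le e^{\lambda/2}=n^{o(1)}$.

### Proof of Theorems 1 and 2

Apply Lemma 2 with $w_k=a_k$. With probability tending to one, $\max|\eta_i|\le n^\zeta$, and then $|R_i-\eta_i|\le|r_i|$ for all $i$. Since $\sum|r_i|=O_p(\sqrt n\delta_n)$, we obtain $\sum(R_i-U_i)^2=o_p(n)$. By the Cauchy–Schwarz inequality and Lemma 2, uniformly in $l$,
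$$\sum_{i\le l}R_i^2=\int_0^la_t^2\sigma_t^2dt+o_p(n).\tag{B.1}$$

We claim that $\max_l|\log v_l|=o_p(\lambda)$. For the upper bound, Lemma 3 and (B.1) give $\max_lv_l=O_p(\lambda)$.

For the lower bound, fix $m$ and split the days into $m$ consecutive blocks whose lengths differ by at most one. Let $F_n$ be the smallest of the block sums of $R_i^2/n$. By (B.1), B1 and $a_t\ge1/K$, we have $1/F_n=O_p(1)$. If $l$ is in the first block, keep only the first term of (A.3). Otherwise keep only the last block completed by day $l$. In both cases,
$$v_l\ge e^{-\gamma(2n/m+2)}\min(1,\lambda F_n).$$
Thus $\min_l\log v_l\ge-2\lambda/m-O_p(1)$. As $m$ is arbitrary and $\lambda\to\infty$, the claim follows.

Since $\gamma^{-1}=n/\lambda$, (A.2) now gives $Q_l=l+o_p(n)$. The martingale differences $u_i=g_i\eta_i$ satisfy
$$E\max u_i^2\le e^\lambda n^{2\zeta}=o(n),\qquad \sum|\Delta x_i-u_i|=O_p(e^{\lambda/2}\sqrt n\delta_n)=o_p(\sqrt n).$$
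Lemma 4 proves both theorems. ∎

### Proof of Theorem 3

Gronwall's and Doob's inequalities give $\sup_{t\le n}|y_t|=O_p(\sqrt n)$. Hence $\max|d_k|=O_p(h/\sqrt n)=o_p(\phi)$.

With probability tending to one, the error $\psi(\Delta_kz)-\psi(\Delta_kz^0)-d_k$ therefore vanishes on all clean intervals. On the others it is at most $C|d_k|$ in absolute value. Their expected number is at most $nM(C\beta+h\bar\Lambda)\le CnMb$, so these errors total $O_p(\sqrt nb)$. As in the previous proof,
$$R_i=U_i+e_i+D_i+r_i',\qquad D_i=\sum_{k\in\mathcal D_i}a_kd_k,$$
with $\max|D_i|=O_p(n^{-1/2})$ and $\sum|r_i'|=O_p(\sqrt n\delta_n)$.

By the Cauchy–Schwarz inequality,
$$\sum|R_i^2-U_i^2|=O_p\{n(\sqrt b+\delta_n+n^{-1/2})\}=o_p(n/\lambda).$$
Lemma 2 and the hypothesis then give $\max_l|\sum_{i\le l}(R_i^2-1)|=o_p(n/\lambda)$. By (A.3),
$$v_l-1=\gamma\sum_{i\le l}(1+\gamma)^{i-l-1}(R_i^2-1).$$
Summation by parts bounds $|v_l-1|$ by $2\gamma$ times that maximum. Hence $\max|g_i-1|=o_p(1)$.

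Finally,
$$x_l-\int_0^la_t\,dy_t=\sum_{i\le l}\{(g_i-1)U_i+g_ie_i+(g_i-1)D_i+g_ir_i'\}.$$
The first sum is a Brownian integral with quadratic variation $o_p(n)$. The second is a martingale with variance at most $Ce^\lambda nb=o(n)$. The last two have absolute sums $o_p(\sqrt n)$. All four are therefore $o_p(\sqrt n)$ uniformly in $l$. ∎

### Proof of Theorem 4

**(a)** Given $(\sigma,J)$, the returns $Z_k=\Delta_kz$ are independent normal variables with means $j_k=\Delta_kJ$ and variances $s_k^2=\int_{t_{k-1}}^{t_k}\sigma_t^2dt$. Let $\mathcal G$ be generated by $(\sigma,J)$ and all the $|Z_k|$. Given $\mathcal G$, the signs of the $Z_k$ are independent. Denote their conditional means by $m_k$. We have
$$\Delta x_i^{TV}=\sum_{k\in\mathcal D_i}c_k\operatorname{sgn}(Z_k),\qquad c_k=|Z_k|\mathbf 1\{|Z_k|<\phi\}/\hat\omega_i,$$
where $c_k$ is $\mathcal G$-measurable and $\sum_{k\in\mathcal D_i}c_k^2=\mathbf 1\{\hat\omega_i>0\}$. We first show that $\Gamma=\sum_kc_k|m_k|$ is $o_p(\sqrt n)$.

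With $f$ the $N(0,s_k^2)$ density,
$$E\big(|m_k|\mathbf 1\{|Z_k|<\phi\}\mid\sigma,J\big)=\int_0^\phi|f(x-j_k)-f(x+j_k)|\,dx.$$
This vanishes if $j_k=0$. Otherwise it is at most $C\min(1,\phi^2/j_k^2)$, because $|f'(u)|\le C/u^2$ for every variance. Also,
$$E\min(1,\phi^2/\xi^2)\le\int_0^1P(|\xi|\le\phi/\sqrt u)\,du\le2K\phi.$$
An interval contains one jump with probability $O(h)$, and more than one with probability $O(h^2)$. Hence $V_i=\sum_{k\in\mathcal D_i}|m_k|\mathbf 1\{|Z_k|<\phi\}$ satisfies $E(V_i\mid\sigma)\le C\phi$.

Call day $i$ *calm* if $\omega_i^2\le M\phi^2$. A day fails to be calm with probability at most $Kh^{p\varepsilon}$. On a calm day, at least $M/2$ intervals have $s_k^2\le2\phi^2$. Given $\sigma$, the events $\{j_k=0,\ s_k/4\le|Z_k|\le s_k/2\}$ for these intervals are independent, with probabilities at least $c$. Each one that occurs adds at least $h/(16K^2)$ to $\hat\omega_i^2$. By Hoeffding's inequality, $\hat\omega_i\ge c$ on all calm days, except with probability at most $ne^{-cM}\to0$.

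Since $c_k\le\min(1,\phi/\hat\omega_i)$, separating calm days from the others and using (7) gives
$$\Gamma=O_p(n\phi^2+n\phi h^{p\varepsilon})=o_p(\sqrt n).$$
Moreover, only $o_p(n)$ days have $\hat\omega_i=0$.

Put $u_i=\sum_{k\in\mathcal D_i}c_k\{\operatorname{sgn}(Z_k)-m_k\}$. Given $\mathcal G$, these variables are independent and centered, with bounded fourth moments. Their conditional variances are $\mathbf 1\{\hat\omega_i>0\}-\sum_{k\in\mathcal D_i}c_k^2m_k^2$, and $\sum_kc_k^2m_k^2\le\Gamma$. Chebyshev's inequality gives $n^{-1}\sum_{i\le n\tau}u_i^2\overset p\to\tau$. Also $E\max u_i^2\le C\sqrt n$ and $\sum|\Delta x_i^{TV}-u_i|\le\Gamma$. Lemma 4 applies.

**(b)** As $\sigma_t^2\le13$, the probability that any return is truncated is at most $2nM\exp\{-\phi^2/(26h)\}\to0$. Each day's realized variance has mean squared error $O(h)$, so $\max_i|\hat\omega_i^2-\omega_i^2|=O_p(\sqrt{nh})=o_p(1)$. Thus
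$$\Delta x_i^{TV}=(1+o_p(1))(y_i-y_{i-1})/\omega_i$$
uniformly in $i$. The law of large numbers proves the claim for $i_0=0$.

For $i_0=\lfloor n/2\rfloor$, it gives $n^{-1}x^{TV}_{\lfloor n\tau\rfloor}\overset p\to\mu(\tau-1/2)^+$ uniformly, while $Q_n=O_p(n)$. At $\tau=1$, the numerator of (6) is then $n^2\{\mu^2/8-\mu^2/16+o_p(1)\}$. The denominator is $O_p(n^{3/2})$, so the statistic diverges. ∎

### Proof of Theorem 5

The null statement follows from Theorem 2. Up to day $i_1$, the pseudo-sample equals the one built from $z^0$ with the same weights. Theorem 2 therefore also gives $P(\hat\tau_e<\tau_1)\to0$.

Take $\mathrm{cv}_n$ as in the last statement of the theorem; such sequences exist under B5. Fix $0<\epsilon<\min(\tau_1/4,1-\tau_1)$. It suffices to show that, with probability tending to one, $\mathrm{DF}_\tau>\mathrm{cv}_n$ for some $\tau\in[\tau_1,\tau_1+\epsilon]$. Choose $A=A_n$ with
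$$A/\mathrm{cv}_n\to\infty,\qquad A=o(n\kappa),\qquad A=n^{o(1)}.$$
We argue on $\{y_{i_1}>0\}$. The other case is symmetric, because $\psi$ is odd and $\mathrm{DF}_\tau(-x)=\mathrm{DF}_\tau(x)$. The inequalities below hold outside events of vanishing probability.

**1) A positive daily signal.** For $t\ge i_1$,
$$y_t=e^{\kappa(t-i_1)}\Big(y_{i_1}+\int_{i_1}^te^{-\kappa(s-i_1)}dY_s\Big).$$
By Doob's inequality, the integral is uniformly $O_p(\kappa^{-1/2})$, which is negligible relative to $y_{i_1}$ by B5. For $i>i_1$, put
$$\bar d_i=\kappa he^{\kappa(i-1-i_1)}y_{i_1},\qquad m_i=\min(\bar d_i,\phi^2).$$
Then, for $k\in\mathcal D_i$,
$$\bar d_i/2\le d_k\le C\bar d_i,\qquad 4/5\le d_k/(\kappa hy_{t_{k-1}})\le2.$$

For all $k$, define the predictable indicator $I_k=\mathbf 1\{\kappa_{t_k}h|y_{t_{k-1}}|\le\phi/4\}$, and let
$$s_k=\psi(\Delta_kz)-I_k\psi(\Delta_kz^0).$$
Before the break, $s_k=0$. After it, consider a clean interval. If $I_k=1$, then $d_k\le\phi/2$ and $s_k=d_k$. If $I_k=0$, then $d_k\ge\phi/5$, so $\Delta_kz\ge\phi/5-\phi/8\ge\phi^2$ and $s_k\ge\phi^2$. In both cases $s_k\ge m_i/2$.

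On every interval after the break, $|s_k|\le4\phi$ and $|s_k|\le C\min(d_k,\phi)\le Cm_i/\phi$. Hence
$$s_k+5\phi\mathbf 1_{G_k}\ge m_i/2-Cm_iN_k/\phi.\tag{B.2}$$

The intensity bound gives $E\exp(\sum_{k\in\mathcal D_i}N_k)\le e^{(e-1)\bar\Lambda}$. By a union bound and (A.1),
$$\max_i\sum_{k\in\mathcal D_i}N_k\le2\bar\Lambda+2\log n=o(\phi M).$$
Summing (B.2) with weights $a_k$, we obtain for $i>i_1$
$$S_i^\circ:=\sum_{k\in\mathcal D_i}a_k(s_k+5\phi\mathbf 1_{G_k})\ge cMm_i\ge c\min(\kappa y_{i_1},1)=:\underline s.$$
Set $S_i^\circ=0$ for $i\le i_1$.

Apply Lemma 2 with $w_k=a_kI_k$, and note that $\phi\sum_kP(G_k)\le Cnb$. Put $S_i=\operatorname{clip}(\eta_i+S_i^\circ)-\eta_i$. Since $\operatorname{clip}$ is a contraction,
$$R_i=\eta_i+S_i+r_i',\qquad \sum|r_i'|=O_p(\sqrt n\delta_n).\tag{B.3}$$
Since $\max|\eta_i|\le n^\zeta/2$, we have $S_i=0$ for $i\le i_1$, and $\underline s\le S_i\le2n^\zeta$ for $i>i_1$.

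**2) The signal survives devolatization.** Let $T_l=\sum_{i\le l}g_iS_i$. Let $l^*$ be the first $l$ at which
$$T_l\ge A\sqrt n,\qquad\text{or}\qquad \sum_{i\le l}S_i^2\ge n,\qquad\text{or}\qquad l=i_1+\lfloor\epsilon n\rfloor.$$
Then $\sum_{i\le l^*}S_i^2\le2n$, so $\sum_{i\le l^*}R_i^2=O_p(n)$ by (B.3). Lemma 3 gives
$$\max_{i\le l^*}v_i=O_p(\lambda),\qquad \sum_{i\le l^*}v_i=O_p(n),\qquad Q_{l^*}=O_p(n).$$

If the second stopping condition holds, then $\sum_{i\le l^*}S_i\ge n^{1-\zeta}/2$. In that case
$$A\sqrt n/T_{l^*}=O_p(A\sqrt\lambda\,n^{\zeta-1/2})=o_p(1).$$
If the third holds, Jensen's inequality gives $T_{l^*}\ge\underline s\lfloor\epsilon n\rfloor^{3/2}(\sum_{i\le l^*}v_i)^{-1/2}$. In that case
$$A\sqrt n/T_{l^*}=O_p\{A/(n\kappa)+A/\sqrt n\}=o_p(1).$$
Thus $T_{l^*}\ge A\sqrt n$ with probability tending to one. Since $g_iS_i\le n^{\zeta+o(1)}$, it follows that
$$T_{l^*}=A\sqrt n(1+o_p(1)),\qquad \sum_{i\le l^*}g_i^2S_i^2\le T_{l^*}\max_ig_iS_i=o_p(n).$$

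**3) The noise and the statistic.** By (B.3) and B4, $\sum g_i|r_i'|=o_p(\sqrt n)$. Together with Step 2, this gives $\sum_{i\le l^*}g_i^2\eta_i^2=O_p(n)$.

Stop the martingale $\sum g_i\eta_i$ when its sum of squares first exceeds $Ln$. By Doob's inequality and Lemma 2, the stopped martingale has expected squared maximum at most $4Ln+o(n)$. Taking $L$ large shows that $\max_{l\le l^*}|\sum_{i\le l}g_i\eta_i|=O_p(\sqrt n)$. Therefore
$$\max_{l\le l^*}|x_l-T_l|=O_p(\sqrt n).$$

The sequence $T_l$ is nondecreasing and vanishes for $l\le i_1$. Hence $|\bar x_{l^*}|\le(\epsilon/\tau_1+o_p(1))A\sqrt n$. At $l=l^*$, the numerator of (6) is at least $(1/2-\epsilon/\tau_1-o_p(1))A^2n$. The denominator is at most $(1+o_p(1))An$. Consequently $\mathrm{DF}_{l^*/n}\ge(1/4-o_p(1))A$, which exceeds $\mathrm{cv}_n$ with probability tending to one. ∎

### Proof of Theorem 6

Take $\phi$ as in (5), so that
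$$\phi^{2\rho}=h^\theta,\qquad h\phi^{\rho-1}=(\sqrt h/\phi)^p\le1.$$
Let $c_n=\frac14\log(nh^\theta)$, $\bar\kappa_t=(c_n/n)\mathbf 1\{t>i_1\}$ and $z_0=0$. Define the following functions of the last observed price:
$$f_k=(e^{h\bar\kappa_{t_k}}-1)z_{t_{k-1}},\qquad q_k=\frac{|f_k|}{\phi}\mathbf 1\{|f_k|\le h\phi^\rho\}.$$
Note that $q_k\le h\phi^{\rho-1}$.

**1) The null model.** Take $\kappa=0$ and $\sigma=1$. On $(t_{k-1},t_k]$, let jumps of size $\operatorname{sgn}(f_k)\phi$ arrive at rate $q_k/h$, conditionally independently of $W$. This rate is $\mathcal F_{t_{k-1}}$-measurable and at most $\phi^{\rho-1}$, so B1 and B2 hold. Given past observations, $\Delta_kz$ has the law of
$$N(0,h)+\operatorname{sgn}(f_k)\,\phi\,\mathrm{Poisson}(q_k),\tag{B.4}$$
with independent terms.

**2) The alternative model.** Take $J=0$ and $\kappa_t=\bar\kappa_t$. Following the idea of Skorokhod's embedding, we write the Poisson law as a mixture of two-point laws.

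Let $W'$ and $W''$ be independent Brownian motions. At time $t_{k-1}$, use independent randomization to draw $m\sim1+\mathrm{Poisson}(q_k)$. On $[t_{k-1},t_k)$, run the time-changed Wright–Fisher diffusion
$$dV_t=\Big\{\frac{p\,V_t(1-V_t)}{2(t_k-t)}\Big\}^{1/2}dW_t'',\qquad V_{t_{k-1}}=q_k/m.$$
This is a martingale in $[0,1]$. Itô's formula gives
$$E_{k-1}\{V_t(1-V_t)\}=\frac{q_k}m\Big(1-\frac{q_k}m\Big)\Big(\frac{t_k-t}h\Big)^{p/2}.\tag{B.5}$$
Its limit $V^*$ at $t_k$ is therefore Bernoulli with mean $q_k/m$. For $j\ge1$, given past observations,
$$P(mV^*=j)=\frac{e^{-q_k}q_k^{j-1}}{(j-1)!}\cdot\frac{q_k}j.$$
Thus $mV^*$ is Poisson with mean $q_k$.

By Lévy's characterization, the equation
$$\sigma_t\,dW_t=e^{-\bar\kappa_t(t_k-t)}\{dW_t'+\operatorname{sgn}(f_k)\phi m\,dV_t\},\qquad t\in(t_{k-1},t_k),$$
defines a Brownian motion $W$ and a volatility $\sigma_t\ge e^{-1}$. We set $\sigma_t=1$ at the sampling dates. By (B.5),
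$$E\sigma_t^p\le C+C(\phi/\sqrt h)^pE(m^{p-1}q_k)\le C,$$
where $C$ depends only on $p$. Hence B1 holds, and B2 is trivial. Since $y_{i_1}\sim N(0,i_1)$ and $c_n\to\infty$, B5 holds as well.

**3) Comparison.** Solving (2) over one interval under the alternative gives
$$\Delta_kz=f_k+\Delta_kW'+\operatorname{sgn}(f_k)\phi(mV^*-q_k).$$
When $|f_k|\le h\phi^\rho$, the terms $f_k$ and $\operatorname{sgn}(f_k)\phi q_k$ cancel, so the conditional law is exactly (B.4). The two observed Markov chains can therefore be coupled to agree until this inequality first fails.

Under the alternative, $|f_k|\le2(c_n/n)h\sup_{t\le n}|y_t|$. The explicit solution of (2) and Doob's inequality give $E\sup_{t\le n}y_t^2\le Cne^{2c_n}$. The total variation distance is thus at most
$$P\Big(\max_k|f_k|>h\phi^\rho\Big)\le\frac{Cc_n^2e^{2c_n}}{nh^\theta}=\frac{Cc_n^2}{\sqrt{nh^\theta}}\to0.\qquad∎$$

## References

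Andersen, T. G., T. Bollerslev and D. Dobrev (2007). No-arbitrage semi-martingale restrictions for continuous-time volatility models subject to leverage effects, jumps and i.i.d. noise. *Journal of Econometrics* 138, 125–180.

Astill, S., D. I. Harvey, S. J. Leybourne, A. M. R. Taylor and Y. Zu (2023). CUSUM-based monitoring for explosive episodes in financial data in the presence of time-varying volatility. *Journal of Financial Econometrics* 21, 187–227.

Beare, B. K. (2018). Unit root testing with unstable volatility. *Journal of Time Series Analysis* 39, 816–835.

Boswijk, H. P., G. Cavaliere, I. Georgiev and A. Rahbek (2021). Bootstrapping non-stationary stochastic volatility. *Journal of Econometrics* 224, 161–180.

Boswijk, H. P., J. Yu and Y. Zu (2024). Testing for explosiveness in financial asset prices using high-frequency volatility. arXiv:2405.02087.

Gibbs, I. and E. Candès (2021). Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems* 34.

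Harvey, D. I., S. J. Leybourne, R. Sollis and A. M. R. Taylor (2016). Tests for explosive financial bubbles in the presence of non-stationary volatility. *Journal of Empirical Finance* 38, 548–574.

Jacod, J. and M. Reiss (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42, 1131–1144.

J.P. Morgan/Reuters (1996). *RiskMetrics: Technical Document*, 4th edition.

Kurozumi, E., A. Skrobotov and A. Tsarev (2023). Time-transformed test for bubbles under non-stationary volatility. *Journal of Financial Econometrics* 21. arXiv:2012.13937.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10, 154–166.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics* 36, 270–296.

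McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2, 620–628.

Phillips, P. C. B., Y. Wu and J. Yu (2011). Explosive behavior in the 1990s NASDAQ: When did exuberance escalate asset values? *International Economic Review* 52, 201–226.

Sarkar, A. and M. T. Wells (2026). Is there an AI bubble? Robust date-stamping for periods of exuberance. arXiv:2604.12062.
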